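# Convexity of the univariate collusive game problem via factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the collusive game problem, firms choose outputs that maximize the Nash bargaining objective among those from which no firm wishes to deviate. Harrington, Hobbs, Pang, Liu and Roch showed that this problem is convex in a single market with affine demand and linear costs, provided that the Nash profit of each firm with spare capacity exceeds an explicit bound. We give a short proof of their theorem under the same hypotheses. The incentive constraint against each fixed deviation factors, and both the convexity of the feasible set and the log-concavity of the objective then follow from the convexity of $1/t$ for $t>0$. Examples show that the profit bound cannot be lowered in general, and that both conclusions can fail with two markets.

## 1. Introduction

Firms that meet repeatedly can hold output below the one-period equilibrium level by threatening to return to that equilibrium if anyone cheats [2]. This threat usually sustains many output vectors, so a model of collusion needs a rule for choosing among them. Harrington [3] proposed the Nash bargaining solution [8] as that rule. The resulting optimization problem is

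$$
\text{maximize}\quad \theta(q)\equiv\prod_{f\in\mathcal F}\bigl(\pi_f(q)-\pi_f^{\rm N}\bigr)\qquad\text{subject to}\quad q\in\Omega_\delta . \tag{1}
$$

Here $\mathcal F$ is the set of firms, $\pi_f(q)$ is the profit of firm $f$ at the output vector $q$, $\pi_f^{\rm N}$ is its one-period Nash profit, and $\Omega_\delta$ is the set of outputs sustainable at discount factor $\delta$.

Harrington, Hobbs, Pang, Liu and Roch [4] studied (1) as a global optimization problem, and Liu and Hobbs [5] extended the model to electricity networks. In related work, Qin, Shi and Tan [9] showed that familiar nonconvex duopoly bargaining problems become convex when payoffs are measured logarithmically. A particular difficulty in (1) is that each constraint defining $\Omega_\delta$ compares a nonconcave profit function with the optimal value of another optimization problem.

The main convexity theorem of [4], Proposition 4 there, concerns one market with affine demand, linear costs and capacities. Under condition (8) below, it asserts that $\Omega_\delta$ is convex and that $\log\theta$ is concave on it. The only earlier proof we know is the one sketched in [4]. That proof derives a three-piece formula for the optimal deviation profit and confines $\Omega_\delta$ to an auxiliary polytope. It then describes the constraints separately for firms with and without spare capacity, and establishes the concavity of the square root of a piecewise quadratic function. The objective requires a Hessian calculation and a positive definiteness result for a class of structured matrices.

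Our proof needs none of these steps. We leave the best deviation uncomputed and impose one constraint for each possible deviation. A single identity, (5) below, shows that all these constraints are convex, for every firm. For the objective, we factor each firm's output out of its gain from collusion.

Two ingredients have precedents. The convexity of hyperbolic constraints and the splitting of a logarithm used in (9) are standard in convex optimization [1, 6]. Also, the square-root inequality obtained in [4] for a firm without spare capacity is the second-order cone form of one member of our family (6), namely the deviation to full capacity. Our contribution is to use the whole family, which removes the need to analyze the optimal deviation profit.

Section 2 specifies the game, and Section 3 factors the incentive constraints. Section 4 states and proves the theorem. Section 5 presents two examples that mark its limits and are not used in the proof. We do not treat the multivariate bounding procedures of [4].

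## 2. The Cournot game and its Nash equilibrium

Each firm $f$ in the finite set $\mathcal F$ chooses an output $q_f\in[0,K_f]$. The capacity $K_f\ge0$ is denoted $\mathrm{CAP}_f$ in [4]. Let $X\equiv\prod_f[0,K_f]$ and $Q\equiv\sum_f q_f$, and write $q_{-f}$ for the outputs of the rivals of $f$. The price is $\alpha-\beta Q$ and the unit cost of firm $f$ is $c_f$, where $\alpha$, $\beta$ and $c_f$ are positive constants. The margin and the profit of firm $f$ are

$$
m_f(q)\equiv\alpha-\beta Q-c_f,\qquad \pi_f(q)\equiv q_f\,m_f(q).
$$

The margin is an affine function of $q$. If firm $f$ alone changes its output to $y$, it earns

$$
\pi_f(y,q_{-f})=y\,\bigl[\,m_f(q)+\beta(q_f-y)\,\bigr]. \tag{2}
$$

We write $\pi_f^*(q_{-f})$ for the maximum of (2) over $y\in[0,K_f]$.

A Nash equilibrium is a vector $q\in X$ with $\pi_f(q)=\pi_f^*(q_{-f})$ for all $f$. There is exactly one, by the usual potential argument [7, 10]. Indeed, $\pi_f$ is concave in $q_f$, and its derivative $m_f(q)-\beta q_f$ is also the $f$th partial derivative of the strictly concave function

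$$
\sum_f(\alpha-c_f)q_f-\frac\beta2\Bigl(Q^2+\sum_f q_f^2\Bigr).
$$

The equilibria are therefore the maximizers of this function on the box $X$. Denote the equilibrium by $q^{\rm N}$, and put $\pi_f^{\rm N}\equiv\pi_f(q^{\rm N})$.

As in [4], firm $f$ is *Nash-capacitated* if $q_f^{\rm N}=K_f$. For such a firm with $K_f>0$, the first-order condition is $m_f(q^{\rm N})\ge\beta K_f$. Hence

$$
q_f^{\rm N}=K_f\quad\Longrightarrow\quad \pi_f^{\rm N}\ge\beta K_f^2. \tag{3}
$$

## 3. The collusive sets

Let $\delta\in[0,1]$, and write $\varepsilon\equiv1-\delta$. The collusive set is $\Omega_\delta\equiv\bigcap_f\Omega_\delta^f$, where

$$
\Omega_\delta^f\equiv\bigl\{\,q\in X:\ \pi_f(q)\ge\varepsilon\,\pi_f^*(q_{-f})+\delta\,\pi_f^{\rm N}\,\bigr\}. \tag{4}
$$

The inequality says that continued collusion pays firm $f$ at least as much as one period of cheating followed by permanent Nash play. The next result shows that each possible deviation places a floor under the firm's margin, and that this floor is convex in the firm's output.

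**Proposition 1.** *Let $\delta\in(0,1]$, and let firm $f$ satisfy $\pi_f^{\rm N}>\varepsilon\beta K_f^2$. Then $\Omega_\delta^f$ is convex, and $q_f>\varepsilon K_f$ for every $q\in\Omega_\delta^f$.*

*Proof.* By (2) and $\varepsilon+\delta=1$,

$$
\pi_f(q)-\varepsilon\,\pi_f(y,q_{-f})=(q_f-\varepsilon y)\bigl(m_f(q)-\varepsilon\beta y\bigr)+\delta\varepsilon\beta y^2 . \tag{5}
$$

Thus a vector $q\in X$ belongs to $\Omega_\delta^f$ if and only if

$$
(q_f-\varepsilon y)\bigl(m_f(q)-\varepsilon\beta y\bigr)\ \ge\ \delta\bigl(\pi_f^{\rm N}-\varepsilon\beta y^2\bigr),\qquad\forall\,y\in[0,K_f]. \tag{6}
$$

The right-hand side is positive by hypothesis. So (6) forces $q_f>\varepsilon K_f$, since otherwise the first factor would vanish for some $y\in[0,K_f]$. Dividing by that factor, we find that $\Omega_\delta^f$ consists of the points of the convex set $\{q\in X:q_f>\varepsilon K_f\}$ that satisfy

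$$
m_f(q)\ \ge\ \varepsilon\beta y+\frac{\delta\bigl(\pi_f^{\rm N}-\varepsilon\beta y^2\bigr)}{q_f-\varepsilon y},\qquad\forall\,y\in[0,K_f]. \tag{7}
$$

For each fixed $y$, the left-hand side is affine in $q$ and the right-hand side is convex in $q$ on that set. Hence $\Omega_\delta^f$ is an intersection of convex sets. □

## 4. Convexity of the collusive optimization problem

We set $\log0\equiv-\infty$, so that $\log$ is concave and nondecreasing on $[0,\infty)$. The following is Proposition 4 of [4].

**Proposition 2.** *In the game of Section 2, let $\delta\in[0,1]$ and suppose that*

$$
\pi_f^{\rm N}>(1-\delta)\,\beta K_f^2\qquad\text{for every } f \text{ with } q_f^{\rm N}<K_f. \tag{8}
$$

*Then $\Omega_\delta$ is convex, and $\log\theta:\Omega_\delta\to[-\infty,\infty)$ is well defined and concave.*

*Proof.* Since $\Omega_0=\{q^{\rm N}\}$, we may assume that $\delta>0$. If $K_f=0$, then $\Omega_\delta^f=X$. If $K_f>0$, then (3) or (8) gives $\pi_f^{\rm N}>\varepsilon\beta K_f^2$, and Proposition 1 applies. Hence $\Omega_\delta$ is convex.

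Inserting $\pi_f^*(q_{-f})\ge\pi_f(q)$ in (4) shows that $\pi_f(q)\ge\pi_f^{\rm N}$ on $\Omega_\delta$, so $\log\theta$ is well defined there. If some capacity is zero, then $\log\theta\equiv-\infty$ and we are done. Otherwise every firm has $\pi_f^{\rm N}>0$, and $q_f>0$ on $\Omega_\delta$ by Proposition 1. We can therefore write

$$
\log\theta(q)=\sum_{f\in\mathcal F}\log q_f+\sum_{f\in\mathcal F}\log\Bigl(m_f(q)-\frac{\pi_f^{\rm N}}{q_f}\Bigr). \tag{9}
$$

Each term is the logarithm of a nonnegative concave function on $\Omega_\delta$, and so is concave. □

The first sum in (9) is strictly concave, so $\log\theta$ is strictly concave where it is finite. Since $\Omega_\delta$ is compact and $\theta$ is continuous, it follows that under (8) problem (1) has exactly one solution whenever $\theta$ is positive somewhere on $\Omega_\delta$.

For $0<\delta<1$, Proposition 2 also holds if equality is allowed in (8). To see this, write the constraint in (4) as

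$$
\pi_f^*(q_{-f})-\pi_f(q)\le\delta\,\bigl(\pi_f^*(q_{-f})-\pi_f^{\rm N}\bigr).
$$

The left-hand side is nonnegative, so $\Omega_\delta=\bigcap_{\delta<\delta'\le1}\Omega_{\delta'}$. The weak form of (8) at $\delta$ implies the strict form at every $\delta'>\delta$, and both conclusions pass to the intersection.

## 5. Examples

We now examine two hypotheses of Proposition 2: the profit bound and the restriction to one market.

### 5.1. A univariate problem

Condition (8) is what makes the right-hand side of (6) positive. When that side is negative, the hyperbola bends the other way. The next result shows that the resulting nonconvexity can survive intersection with the other firms' constraints.

**Proposition 3.** *Let $\delta\in(0,1)$, $\beta>0$, $K>0$ and $0<d<(1-\delta)\beta K^2$. There is a three-firm game as in Section 2 in which $K_1=K$, $\pi_1^{\rm N}=d$, firms 2 and 3 are Nash-capacitated, and $\Omega_\delta$ is not convex.*

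*Proof.* Choose units of quantity and money so that $\beta=d=1$. Then $K>1$ and $\gamma\equiv\delta(\varepsilon K^2-1)>0$. For a large number $L$ to be fixed below, take

$$
\alpha=3L+2,\qquad c_1=L,\qquad c_2=c_3=1,\qquad K_2=K_3=L.
$$

At $q=(1,L,L)$ we have $m_f(q)=q_f$ for every $f$. This point is therefore $q^{\rm N}$, and the Nash profits are $1,L^2,L^2$.

For $0<x<K$ and $\mu>2K$, define

$$
z\equiv\frac{x+\mu-2}{2}>0,\qquad w\equiv\frac{\mu-x}{2}>0,\qquad q(x,\mu)\equiv(x,\,L-z,\,L-z).
$$

The map $(x,\mu)\mapsto q(x,\mu)$ is affine, and $q(x,\mu)\in X$ when $L\ge z$. The margins at this point are $m_1=\mu$ and $m_2=m_3=L+\mu-1$.

Firms 2 and 3 each earn $L^2+Lw-z(\mu-1)$. A deviation to $y$ earns $y(2L+w-y)$, whose maximum on $[0,L]$ is $L^2+Lw$. Their incentive constraints thus read $\delta Lw\ge z(\mu-1)$. For fixed $(x,\mu)$, this holds for all large $L$.

Since $x+\mu>2K$, the best deviation of firm 1 is $y=K$. By (5), its constraint is

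$$
(x-\varepsilon K)(\mu-\varepsilon K)\ge-\gamma. \tag{10}
$$

Take distinct positive numbers $t_1,t_2$ so large that the pairs

$$
(x_i,\mu_i)\equiv(\varepsilon K-\gamma/t_i,\ \varepsilon K+t_i),\qquad i=1,2,
$$

satisfy $0<x_i<K$ and $\mu_i>2K$. Both pairs satisfy (10) with equality, so we can fix $L$ such that both points $q(x_i,\mu_i)$ lie in $\Omega_\delta$. At their midpoint, the left-hand side of (10) is

$$
-\gamma\,\frac{(t_1+t_2)^2}{4t_1t_2}<-\gamma .
$$

Hence the midpoint is not in $\Omega_\delta$. □

Thus the threshold in (8) cannot be lowered in general. This does not make (8) necessary in each individual game.

### 5.2. A multivariate problem

Convexity for firms with several decision variables was left unresolved in [4]. The following example shows that both conclusions of Proposition 2 can fail with two markets, even when no firm has spare capacity at the Nash equilibrium.

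Two firms sell in two markets. In each market the price is 4 minus the total output there, and each firm has unit cost 1 and capacity 1. A firm's profit is the sum over the two markets, and $\theta$ and $\Omega_\delta$ are defined as in (1) and (4).

Against a rival output $r\in[0,1]$ in a market, the profit $y(3-r-y)$ is strictly increasing for $y\in[0,1]$. Full capacity is therefore always the unique best response. It follows that $\pi_1^{\rm N}=\pi_2^{\rm N}=2$, and that $\pi_f^*$ equals 4 minus the rival's total output.

Consider the segment

$$
q_1=(0.8+t,\ 0.8-t),\qquad q_2=(0.9-2t,\ 0.9+2t),\qquad |t|\le0.05 .
$$

The margins in the two markets are $1.3+t$ and $1.3-t$, so

$$
\pi_1=2.08+2t^2,\qquad\pi_2=2.34-4t^2,\qquad\pi_1^*=2.2,\qquad\pi_2^*=2.4 .
$$

The incentive constraints become

$$
0.08+2t^2\ge0.2\,(1-\delta),\qquad 0.34-4t^2\ge0.4\,(1-\delta).
$$

For $\delta=0.58$, both endpoints of the segment are feasible and the midpoint is not, so $\Omega_\delta$ is not convex. For $0.6\le\delta\le1$, the whole segment is feasible. However, $\theta$ equals $0.02805$ at both endpoints and $0.0272$ at the midpoint, so $\log\theta$ is not concave along it.

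## 6. Conclusion

With one market, affine demand, linear costs and condition (8), the convexity theorem of [4] follows from the two identities (5) and (9). The first also explains the profit bound: it keeps the numerator in (7) positive for every deviation within capacity. In view of Section 5.2, an extension to several markets would need hypotheses beyond the absence of spare capacity.
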